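# Superlinear Cancellation in Floating-Point Polynomial Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the preprint [Bui26], Bui multiplies two floating-point polynomials in quasi-linear time, with error small relative to the Newton polygons of the factors. Van der Hoeven had claimed error small relative to the Newton polygon of the product, and Bui found a mistake in that analysis. We show that raising the working precision of Bui's algorithm by a constant factor does not recover the stronger guarantee.

For $n\le 2^P$ and $\nu=n/P$ large, we construct polynomials of degree at most $n$, with $P$-bit mantissas, whose product loses $\Omega(P\log\nu/\log\log\nu)$ bits to cancellation. The stronger guarantee then needs that many bits of precision, both in Bui's algorithm and in any deterministic algorithm that ignores coefficients far below the Newton polygon.

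The construction works in every number format with unit roundoff $2^{-P}$. In a randomly rescaled floating-point format, we show that it is optimal up to a factor $O(\log\log\nu)$, with high probability.

## 1 Introduction

The product of two polynomials can be much smaller than its factors. Write $\|a\|$ for the largest absolute value of a coefficient of $a$. For nonzero $a$ and $b$, we call
$$\Gamma(a,b)=\log_2\frac{\|a\|\,\|b\|}{\|ab\|}$$
the *cancellation*. In this article we ask how large it can be when the degrees are at most $n$ and the coefficients have $P$-bit mantissas.

In [Bui26], a mantissa consists of $p$ words of $w$ bits, and $n\le2^w$. We accordingly think of $P=wp$, assume $n\le 2^P$, and write $\nu=n/P$.

The easiest case is that of $P$-bit integer coefficients. Then $\|ab\|\ge1$, so $\Gamma(a,b)\le2P$. This argument fails when the exponents vary freely.

The question decides how far the error bound of [Bui26] can be improved. With $Q$ bits of working precision, Bui's algorithm has error $O(n2^{-Q})$ relative to the Newton polygons of the *factors*. The earlier report [vdH08] claimed an error bound relative to the Newton polygon of the *product*. As explained in [Bui26, Section 8.2], its analysis uses the false inequality $\|ab\|\ge\|a\|\|b\|/(2n)$.

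Bui separates the two error measures with the pair $(x+1)^n$, $(x-1)^n$. However, these polynomials have $\Theta(n)$-bit mantissas, so their cancellation is only $O(P)$. This leaves room for a cheap repair. If $\Gamma(a,b)=O(P)$ held for all floating-point polynomials and their rescalings, then Bui's algorithm with $Q=O(P)$ would meet van der Hoeven's guarantee within the same time bound.

We show that this repair is impossible. For $n\le2^P$ and sufficiently large $\nu$, we prove the following.

1. The cancellation can be $\Omega(P\log\nu/\log\log\nu)$, even when one factor has $P$-bit integer coefficients. For one-word mantissas, $P=\Theta(\log n)$, this is $\Omega(\log^2n/\log\log n)$ bits. We know of no earlier example with cancellation superlinear in $P$ when $n\le 2^P$.
2. To have error at most $1/2$ relative to the polygon of the product, Bui's algorithm needs $Q=\Omega(P\log\nu/\log\log\nu)$. The same bound holds for any deterministic algorithm that ignores coefficients more than $Q$ bits below the Newton polygon. It uses no complexity hypothesis, but it does not cover arbitrary algorithms.
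3. The first result uses only the standard model of rounding, and in that model it is nearly optimal. If the floating-point grid at each index is rescaled by a random constant, then with high probability *every* pair of polynomials on these grids has cancellation $O(P\log\nu)$. If one factor is instead a $P$-bit integer polynomial and $P\ge\log^2 n$, the largest cancellation is $\Theta(P\log\nu/\log\log\nu)$. We do not prove these upper bounds for the unscaled grid.

These three results are Theorem 1, Theorem 2 and Theorem 3. The idea of the construction is described in Section 6.1. Section 8 can be read independently of Sections 5–7.

## 2 Notation

| Symbol | Meaning |
|---|---|
| $a,b,c$ | the factors and their product |
| $n,\ P,\ \nu$ | degree bound, mantissa bits, $n/P$ |
| $Q$ | working precision in bits |
| $\Gamma$ | cancellation |
| $\mathcal N$ | Newton envelope |
| $t$ | number of rounds in the construction |
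| $R$ | refinement factor per round |
| $E$ | exceptional set on the circle |

Logarithms are to base 2. The coefficient of $x^i$ in $a$ is $a_i$, and $\|a\|_1=\sum_i|a_i|$. We write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer. Every coefficient of a Laurent polynomial is bounded by its maximum modulus on the unit circle.

Let $\mathbb F=\{m2^v: m,v\in\mathbb Z,\ |m|<2^P\}$ be the set of $P$-bit floating-point numbers.

**Definition 1 (Format).** A *format of precision $P$* is a sequence of sets $F_0,F_1,\dots\subseteq\mathbb R$ such that, for every $i$ and every real $y$, some $z\in F_i$ satisfies $|z-y|\le2^{-P}|y|$. A polynomial $a$ is *in the format* if $a_i\in F_i$ for all $i$.

In particular $0\in F_i$. The main example is $F_i=\mathbb F$ for all $i$.

**Definition 2 (Newton envelopes).** For nonzero polynomials $a,b,c$, let
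$$\mathcal N_c(k)=\inf_{r>0}r^{-k}\|c(rx)\|,\qquad \mathcal N_{a,b}(k)=\inf_{r>0}r^{-k}\|a(rx)\|\,\|b(rx)\|.$$

By Legendre duality, $-\log\mathcal N_c$ is the Newton polygon of $c$, that is, the lower convex hull of $-\log|c_k|$. Likewise, $-\log\mathcal N_{a,b}$ is the min-plus convolution of the polygons of $a$ and $b$. Taking $r=1$ gives $\mathcal N_c(k)\le\|c\|$.

**Definition 3 (The two errors).** An approximation $\tilde c$ to $c=ab$ has *input Newton error* at most $\varepsilon$ if $|\tilde c_k-c_k|\le\varepsilon\,\mathcal N_{a,b}(k)$ for all $k$. It has *output Newton error* at most $\varepsilon$ if $|\tilde c_k-c_k|\le\varepsilon\,\mathcal N_c(k)$ for all $k$.

The first is Bui's error measure, up to a factor of 4 that comes from rounding exponents. The second is van der Hoeven's, as reported in [Bui26, Section 8.2].

## 3 Prior works

The Mahler measure of a nonzero polynomial is given by $\log M(a)=\int_0^1\log|a(e(\theta))|\,d\theta$. We use two facts about it.

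- If $a$ has integer coefficients, then $M(a)\ge1$. This follows from Jensen's formula.
- If $a$ has complex coefficients and $N$ nonzero terms, then $M(a)\ge2^{-N}\|a\|$. This is a slightly weakened form of [DS17, Theorem 1].

For arbitrary real coefficients, Gelfond's inequality gives $\Gamma(a,b)=O(n)$; see [Mah60].

We also need a description of Bui's algorithm [Bui26, Algorithms 1–3 and Section 6.3]. It has a working precision of $Q$ bits and a constant parameter $\kappa>4$. It strips zero coefficients from both ends of each factor, and $a$ is the longer factor. It forms the lower convex hulls $\breve f$ and $\breve g$ of $-\lceil\log|a_i|\rceil$ and $-\lceil\log|b_j|\rceil$, their min-plus convolution $\breve h$, and
$$d(i,j)=\breve f(i)+\breve g(j)-\breve h(i+j).$$

- **(B1)** Each output $\tilde c_k$ is computed from one rectangle of indices $[i^-,i^+]\times[j^-,j^+]$, determined by $k$ and the two hulls. The rectangle contains all $(i,j)$ with $i+j=k$ and $d(i,j)=0$. All of its points satisfy $d\le\kappa Q$.
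- **(B2)** Apart from the hulls, this computation sees $a$ only through the integers $\operatorname{round}(a_i2^{\chi(i)+Q})$. Here $\chi$ is the affine function that agrees with $\breve f$ at $i^-$ and $i^+$.

## 4 Related problems

Bui argues against a different strengthening, coefficientwise error, from the min-plus convolution hypothesis. That hypothesis has since been refuted by Alman and Vassilevska Williams [AV26]. Our lower bound does not depend on it.

Several ingredients of our construction are classical. The pigeonhole argument in Lemma 2 goes back to Bloch and Pólya [BP32]. Borwein and Erdélyi [BE97] determined, up to a constant in the exponent, how small a polynomial with coefficients $0,\pm1$ can be on an arc. Lemma 1 is a windowed interpolation filter.

Moving quantization error into a narrow frequency band is the principle of sigma-delta modulation [Gün03]. Correcting an error repeatedly, at the price of a small exceptional set each time, is an idea from Menshov's correction theorem; see [Bar64]. What we add is that floating-point exponents allow each correction to gain a further $\Omega(P)$ bits.

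## 5 Two auxiliary polynomials

In this section and the next, $t$ and $P$ are integers with
$$t\ge64,\qquad P\ge8t\log t,\qquad\text{and we set } R=t^5. \tag{1}$$

The first polynomial is small *outside* a short arc. The second is small *on* that arc.

**Lemma 1.** Let $\ell=t^{11}P$. There is a real Laurent polynomial $K=\sum_{|l|\le\ell}K_lx^l$ such that:

(a) $K_0=1$, and $K_l=0$ whenever $l$ is a nonzero multiple of $R$;

(b) $\|K\|_1\le2^{P/4}$;

(c) $|K(e(\theta))|\le2^{-2tP}$ whenever $\langle\theta\rangle\ge1/R$.

*Proof.* Define
$$W(x)=\binom{2\ell}{\ell}^{-1}\sum_{|l|\le\ell}\binom{2\ell}{\ell+l}x^l,\qquad K(x)=R\int_{-1/(2R)}^{1/(2R)}W(x\,e(\varphi))\,d\varphi.$$
Then $K_0=1$, and for $l\ne0$,
$$K_l=W_l\,\frac{\sin(\pi l/R)}{\pi l/R}.$$
This proves (a), and shows that $|K_l|\le1$.

By (1), we have $t^{11}\le2^{P/8}$ and $3P\le2^{P/8}$. So $\|K\|_1\le2\ell+1\le2^{P/4}$, which is (b).

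For (c), use $\binom{2\ell}{\ell}\ge4^\ell/(2\ell+1)$, and $\cos y\le\exp(-y^2/2)$ on $[0,\pi/2]$. These give
$$0\le W(e(\theta))\le(2\ell+1)\cos^{2\ell}(\pi\theta)\le2^{P/4}\exp(-\ell\pi^2\langle\theta\rangle^2).$$
If $\langle\theta\rangle\ge1/R$, then $\langle\theta+\varphi\rangle\ge1/(2R)$ throughout the integral. Since $\ell/R^2=tP$, we get
$$|K(e(\theta))|\le2^{P/4}\exp(-\pi^2tP/4)\le2^{-2tP}.\qquad\square$$

**Lemma 2.** Let $L=t^7$. There is a nonzero polynomial $\beta$ of degree less than $L$, with coefficients in $\{0,\pm1\}$, such that $|\beta(e(\theta))|\le L\,2^{-t^3}$ whenever $\langle\theta\rangle\le1/R$.

*Proof.* Put $d=t^3$. To each subset $I\subseteq\{0,\dots,L-1\}$, assign the vector $(\sum_{i\in I}i^l)_{0\le l<d}$. Its entries are integers in $[0,L^d]$. So the number of possible vectors is at most
$$(2L)^{d^2}=2^{t^6(1+7\log t)}<2^L.$$
Two distinct subsets therefore have the same vector. Let $\beta$ be the difference of their indicator polynomials.

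The function $\theta\mapsto\beta(e(\theta))$ vanishes to order at least $d$ at $0$. Its $d$-th derivative is bounded by $L(2\pi L)^d$. By Taylor's formula and $d!\ge(d/3)^d$, for $|\theta|\le1/R$ we have
$$|\beta(e(\theta))|\le L\Big(\frac{6\pi L}{Rd}\Big)^d=L\Big(\frac{6\pi}{t}\Big)^d\le L\,2^{-d}.\qquad\square$$

## 6 The main construction

### 6.1 Overview

**Theorem 1.** Let $t\ge64$ and $P\ge8t\log t$ be integers, and fix any format of precision $P$. There are a polynomial $a$ in the format and an integer polynomial $b$ with $\|b\|<2^P$, both nonzero and of degree at most $Pt^{6t}$, such that
$$\Gamma(a,b)\ge tP/2.$$
The nonzero coefficients of $a$ have absolute values in $[2^{-tP},2^P]$.

To express this in terms of the degree, suppose $n\le2^P$, and put
$$t(\nu)=\Big\lfloor\frac{\log\nu}{8\log\log\nu}\Big\rfloor. \tag{2}$$
For large $\nu$, the value $t=t(\nu)$ satisfies $t\ge64$ and $8t\log t\le\log\nu\le P$. In particular $t^{8t}\le\nu$, so the degrees in Theorem 1 are at most $n/100$. The cancellation is $\Omega(P\log\nu/\log\log\nu)$.

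The idea is to make $a$ extremely small outside a set $E$ of small measure, and $b$ extremely small on $E$. Lemma 2 handles $b$. For $a$, we would like to use $K$, but rounding its coefficients adds an error of size about $2^{-P}$, over which we have no control on the circle.

So we place the rounded $K$ on a coarse lattice of indices, and interpolate its rounding error onto a finer lattice, using $K$ again. By Lemma 1(a), this leaves the coefficients already chosen untouched. By Lemma 1(c), it makes the old error negligible outside a small set.

The new coefficients are about as small as the old error. In floating point, *their* rounding errors are smaller by a further factor $2^{-P}$. We repeat this $t$ times.

For $0\le j\le t$, let $\Lambda_j=R^{t-j}\mathbb Z$ and $z_j=x^{R^{t-j}}$. The exceptional set is
$$E=\{\theta:\ \langle R^{t-j}\theta\rangle<1/R\ \text{ for some }1\le j\le t\}.$$

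### 6.2 The floating-point factor

Let $H=2\ell R^{t-1}$. For a Laurent polynomial $y$ with exponents in $[-H,H]$, let $\operatorname{fl}(y)$ be obtained by rounding each $y_i$ into $F_{H+i}$, with relative error at most $2^{-P}$.

> **Algorithm 1.** Construction of $u$.
>
> 1. Set $u_0=\rho_0=\operatorname{fl}(1)$.
> 2. For $j=1,\dots,t$, set
> $$y_j=\rho_{j-1}\cdot(K(z_j)-1),\qquad u_j=\operatorname{fl}(y_j),\qquad\rho_j=u_j-y_j.$$
> 3. Return $u=u_0+u_1+\dots+u_t$.

Here the subscripts on $y_j,u_j,\rho_j$ number the rounds. All exponents have absolute value at most $\ell\sum_{j=1}^tR^{t-j}\le H$, so the roundings are defined.

**Proposition 1.** The polynomial $x^Hu$ is in the format and has degree at most $2H$. Furthermore,
$$\|u\|\ge\tfrac12,\qquad\|u\|_1\le4\cdot2^{P/4},\qquad |u(e(\theta))|\le4\cdot2^{-3tP/4}\ \text{ for }\theta\notin E.$$

*Proof.* First we look at the supports. By Lemma 1(a), $K(z_j)-1$ is supported on $\Lambda_j\setminus\Lambda_{j-1}$. If $\rho_{j-1}$ is supported on $\Lambda_{j-1}$, then $y_j$ is supported on $\Lambda_j\setminus\Lambda_{j-1}$. So are $u_j$ and $\rho_j$, because zero is rounded to zero.

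By induction, $u_0,\dots,u_t$ have pairwise disjoint supports. Hence $x^Hu$ is in the format. The constant term of $u$ is $\operatorname{fl}(1)$, which is at least $1/2$.

Next, $u_j=\rho_j-\rho_{j-1}+\rho_{j-1}K(z_j)$ for $j\ge1$. Summing over $j$ and adding $u_0=\rho_0$, we get
$$u=\rho_t+\sum_{j=1}^t\rho_{j-1}K(z_j). \tag{3}$$
By Lemma 1(b),
$$\|\rho_j\|_1\le2^{-P}\|y_j\|_1\le2^{-3P/4}\|\rho_{j-1}\|_1.$$
Since $\|\rho_0\|_1\le2$, it follows that $\|\rho_t\|_1\le2\cdot2^{-3tP/4}$ and $\sum_j\|\rho_j\|_1\le4$.

The bound on $\|u\|_1$ now follows from (3). For $\theta\notin E$, Lemma 1(c) applies to every term of the sum in (3). Therefore
$$|u(e(\theta))|\le2\cdot2^{-3tP/4}+4\cdot2^{-2tP}\le4\cdot2^{-3tP/4}.\qquad\square$$

### 6.3 The integer factor

Let $m=\lfloor P/(8t\log t)\rfloor$. By (1), $m\ge1$, and hence $m\ge P/(16t\log t)$. Define
$$b=\prod_{j=1}^t\beta(z_j)^m.$$

**Proposition 2.** The polynomial $b$ is nonzero, has integer coefficients, and has degree at most $2mLR^{t-1}$. Furthermore,
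$$\|b\|_1\le2^{7P/8},\qquad|b(e(\theta))|\le2^{7P/8-2tP/3}\ \text{ for }\theta\in E.$$

*Proof.* The first assertions are immediate, and $\|b\|_1\le L^{tm}=2^{7tm\log t}\le2^{7P/8}$.

If $\theta\in E$, then Lemma 2 applies to $\beta(z_j)$ for at least one $j$. So $|b(e(\theta))|\le L^{tm}2^{-t^3m}$. Finally, $t/\log t\ge32/3$, which gives
$$t^3m\ge\frac{t^2P}{16\log t}\ge\frac{2tP}{3}.\qquad\square$$

*Proof of Theorem 1.* We combine Propositions 1 and 2, separately on $E$ and off $E$. Everywhere on the unit circle,
$$|ub|\le\max\big(2^{2+9P/8-2tP/3},\ 2^{2+7P/8-3tP/4}\big)\le2^{-tP/2-2}.$$
Hence $\|ub\|\le2^{-tP/2-2}$.

Let $a$ be $x^Hu$ with every coefficient of absolute value below $2^{-tP}$ replaced by zero. This changes each coefficient of the product by at most $2^{-tP}\|b\|_1\le2^{-tP/2-2}$. So $\|ab\|\le2^{-tP/2-1}$. Since $\|a\|\ge1/2$ and $\|b\|\ge1$, we get $\Gamma(a,b)\ge tP/2$.

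We also have $\|a\|\le4\cdot2^{P/4}\le2^P$. Finally, $\deg a\le4Pt^{5t+6}$ and $\deg b\le2Pt^{5t+2}$, and both bounds are at most $Pt^{6t}$. $\square$

## 7 Precision needed for small output Newton error

Large cancellation does not by itself prove that an algorithm is inaccurate, because its rounding errors might cancel too. We therefore exhibit two inputs that the algorithm cannot tell apart.

**Definition 4 (Depth).** A deterministic multiplication algorithm has *depth* $q$ if its output on $(a,b)$ is unchanged when a coefficient with $|a_i|\le2^{-q}\mathcal N_a(i)$ is replaced by zero.

No restriction is placed on the running time, or on what is done with the other coefficients.

**Theorem 2.** Let $n\le2^P$, let $\nu$ be sufficiently large, and put $q=t(\nu)P/2-2$. There are polynomials $A,A',B$ of degree at most $n$, with coefficients in $\mathbb F$ and $O(\log n)$-bit exponents, with the following property. Each algorithm below has output Newton error greater than $1/2$ on $(A,B)$ or on $(A',B)$:

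(i) any algorithm of depth at most $q$;

(ii) Bui's algorithm, with any working precision $Q$ such that $(\kappa+1)Q+2\le q$.

*Proof.* Take $a$ and $b$ from Theorem 1, with $t=t(\nu)$ and $F_i=\mathbb F$. Their degrees are at most $n_0=n/100$. Choose indices $i^*$ and $j^*$ with $|a_{i^*}|=\|a\|$ and $|b_{j^*}|=\|b\|$.

Put $s=\lfloor n/4\rfloor$, so that $s>2n_0$. Let $\eta$ be the power of two with $2^{-q-1}\|a\|<\eta\le2^{-q}\|a\|$. Define
$$A=a\cdot(1+x^{3s}),\qquad A'=A+\eta x^s,\qquad B=b\cdot(1+x^s+x^{2s}).$$
The summands in each definition have disjoint supports, so all coefficients lie in $\mathbb F$. Their exponents have absolute value $O(tP)=O(n)$.

Let $c=AB$, $c'=A'B$ and $\gamma=\eta\|b\|$. We have $c=ab\cdot(1+x^s+\dots+x^{5s})$ and $\deg(ab)<s$. Therefore
$$\|c\|=\|ab\|\le2^{-q-2}\|a\|\,\|b\|<\gamma/2,\qquad\|c'\|\le\|c\|+\gamma.$$
Set $j_0=j^*+s$ and $k=s+j_0$. Then $|c'_k-c_k|=\gamma$.

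Suppose an algorithm returns the same number $\tilde c_k$ on both inputs, and has output Newton error at most $1/2$ on both. Then
$$\gamma\le\tfrac12\|c\|+\tfrac12\|c'\|\le\|c\|+\gamma/2<\gamma,$$
a contradiction. It remains to show that the algorithms in (i) and (ii) do return the same $\tilde c_k$.

**Case (i).** The coefficients of $A'$ at $i^*$ and $i^*+3s$ have the maximal absolute value $\|a\|$, and $s$ lies between these indices. So $\mathcal N_{A'}(s)=\|a\|$, and Definition 4 applies to the coefficient $\eta$.

**Case (ii).** We use the notation of Section 3. The longer factor is $A$ or $A'$. Both give the same hull $\breve f$, and hence the same rectangle for $k$.

The hull $\breve f$ takes its minimum $f_0=-\lceil\log\|a\|\rceil$ on all of $[i^*,i^*+3s]$. The hull $\breve g$ takes its minimum $g_0$ on all of $[j^*,j^*+2s]$. Therefore $\breve h=f_0+g_0$ on $[i^*+j^*,\,i^*+j^*+5s]$.

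This interval contains $i+j_0$ for every $0\le i\le3s+n_0$. Thus, for every index $i$ in the domain of $\breve f$,
$$d(i,j_0)=\breve f(i)-f_0.$$
In particular $d(s,j_0)=0$. By (B1), the rectangle contains $(s,j_0)$. It then also contains $(i^-,j_0)$ and $(i^+,j_0)$, so $\breve f(i^\pm)\le f_0+\kappa Q$.

Hence $\chi(s)\le f_0+\kappa Q$, and
$$\eta\,2^{\chi(s)+Q}\le2^{-q}\,\|a\|\,2^{f_0}\,2^{(\kappa+1)Q}\le\tfrac14.$$
So $\eta$ is rounded to zero. By (B2), both inputs give the same $\tilde c_k$. $\square$

Thus, for fixed $\kappa$, Bui's algorithm needs $Q=\Omega(P\log\nu/\log\log\nu)$ to achieve output Newton error even $1/2$.

## 8 Optimality in the standard model of rounding

Theorem 1 holds in every format. We now show that there are formats in which one cannot do much better.

Throughout this section, $n\le2^P$ and $\nu\ge16$. Let $\xi_0,\xi_1,\dots$ be independent and uniform in $[1,2]$. The sets $F_i=\xi_i\mathbb F$ form a format of precision $P$, which we call the *random format*.

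**Theorem 3.** With probability at least $1-2/n$, the following hold for all nonzero polynomials $a,b$ of degree at most $n$. The implied constants are absolute.

(i) If $a$ and $b$ are in the random format, then $\Gamma(a(rx),b(rx))=O(P\log\nu)$ for every $r>0$. Consequently, $\mathcal N_{a,b}(k)\le2^{O(P\log\nu)}\mathcal N_{ab}(k)$ for every $k$.

(ii) If $P\ge\log^2n$, $a$ is in the random format, and $b$ is an integer polynomial with $\|b\|\le2^P$, then $\Gamma(a,b)=O(P\log\nu/\log\log\nu)$.

The bound in (ii) matches Theorem 1. Both parts follow from the next proposition, which says that no polynomial in the random format is too concentrated on a circle.

**Proposition 3.** There is an absolute constant $C$ with the following property. Fix a real number $\lambda$ with $6/5\le\lambda\le n$, and set
$$\mu=\frac{0.6}{\lambda},\qquad\Delta=\lceil C(P+\lambda\log n)\rceil,\qquad J=1+\Big\lceil\frac{\log\nu}{\log\lambda}\Big\rceil.$$
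With probability at least $1-1/n$, for every nonzero $a$ of degree at most $n$ in the random format, and every $r>0$, the set
$$\{\theta\in[0,1):\ |a(r\,e(\theta))|>2^{-J\Delta}\|a(rx)\|\}$$
has measure greater than $\mu$.

The proof reverses the construction. In Algorithm 1, each round uses many more coefficients than the previous one. If a concentrated polynomial fails to grow in this way at some scale, then its large coefficients lie very close to a subspace with a short description. For random $\xi_i$, this is unlikely.

We need two technical lemmas. Distances between vectors are Euclidean.

**Lemma 3.** Let $S'\subseteq\{0,\dots,n\}$ have $N'\ge4$ elements, and let $\mu\le1/2$. Let $G\subseteq\mathbb R/\mathbb Z$ have measure at least $1-\mu$, and suppose its complement is a union of at most $2n$ arcs. Put $m=\lfloor(1-\mu)N'\rfloor-1$.

Then there are $\theta_1,\dots,\theta_m\in G$, all multiples of $1/(4n^2)$, such that the matrix $\Phi=(e(i\theta_l))_{1\le l\le m,\ i\in S'}$ satisfies $\det(\Phi\Phi^*)\ge1$.

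*Proof.* Consider the $4n^2$ multiples of $1/(4n^2)$ in $\mathbb R/\mathbb Z$. The fraction of these grid points lying in $G$ is at least $1-\mu-1/(2n)$.

Let $\phi(\theta)=(e(i\theta))_{i\in S'}$, a vector of squared length $N'\le2n$. The average of $\phi\phi^*$ over the grid is the identity matrix. So, for any subspace $U$, the squared length of the projection of $\phi$ onto $U$ has average $\dim U$. It follows that
$$\frac1{4n^2}\sum_{\text{grid points }\theta\in G}\operatorname{dist}(\phi(\theta),U)^2\ \ge\ (1-\mu)N'-1-\dim U.$$
If $\dim U\le m-1$, the right side is at least 1. Then some grid point in $G$ has $\operatorname{dist}(\phi(\theta),U)\ge1$.

Choose the points one at a time, with $U$ the span of the vectors chosen so far. The Gram determinant is the product of the squared distances, so it is at least 1. $\square$

**Lemma 4.** Let $S$ be a set of $N$ indices, and let $W\subseteq\mathbb C^S$ be a fixed subspace of dimension $d<N$. Let $v\in\mathbb R^S$ be fixed, with $|v_i|\ge\sigma>0$ for all $i$. Then
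$$\Pr\big[\operatorname{dist}((\xi_iv_i)_{i\in S},W)\le\varepsilon\big]\le(2N\varepsilon/\sigma)^{N-d}.$$

*Proof.* Take a basis matrix of $W$. Choose a set $I$ of $d$ coordinates whose minor has the largest absolute value. By Cramer's rule, there are numbers $\omega_{il}$ with $|\omega_{il}|\le1$ such that every $y\in W$ satisfies $y_i=\sum_{l\in I}\omega_{il}y_l$ for $i\notin I$.

A vector within distance $\varepsilon$ of $W$ satisfies each of these equations up to an error of $(d+1)\varepsilon\le N\varepsilon$. Condition on $(\xi_l)_{l\in I}$. Each of the other $N-d$ independent variables $\xi_i$ must then fall in a prescribed interval of length at most $2N\varepsilon/\sigma$. $\square$

*Proof of Proposition 3.* We take $C$ large. Then $2^\Delta$ dominates the fixed powers of $n$ that appear below.

Suppose the conclusion fails for some $a$ and $r$. Put $\alpha=a(rx)/\|a(rx)\|$, so that $\|\alpha\|=1$. The set
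$$G=\{\theta:\ |\alpha(e(\theta))|\le2^{-J\Delta}\}$$
has measure at least $1-\mu\ge1/2$. Its complement is a union of at most $2n$ arcs, because $|\alpha(e(\theta))|^2$ is a trigonometric polynomial of degree at most $n$.

**Step 1: a scale with slow growth.** For $1\le j\le J$, let
$$S_j=\{i:\ |\alpha_i|\ge2^{-j\Delta}\},\qquad N_j=|S_j|,\qquad\alpha^{(j)}=\sum_{i\in S_j}\alpha_ix^i.$$
Then
$$|\alpha^{(j)}(e(\theta))|\le(n+2)\,2^{-j\Delta}\quad\text{for }\theta\in G, \tag{4}$$
and $|\alpha^{(j)}|\le n+2$ on the whole circle. The bound from [DS17] gives
$$-N_j\le\log M(\alpha^{(j)})\le\log(n+2)-j\Delta/2.$$
So $N_j\ge j\Delta/4$. In particular, $N_1\ge\max(2P,40)$.

If $N_{j+1}>\lambda N_j$ held for all $1\le j<J$, we would have $N_J>2P\nu=2n$, which is impossible. So we can fix $j<J$ with $N_{j+1}\le\lambda N_j$.

Write $S=S_j$, $S'=S_{j+1}$, $N=N_j$, $N'=N_{j+1}$ and $T=j\Delta$. We have
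$$N\ge40,\qquad N'\le\lambda N,\qquad\Delta\le T\le4N\le8n. \tag{5}$$

**Step 2: a nearby subspace.** Apply Lemma 3 to $S'$ and $G$. The $m$ singular values of $\Phi$ have product at least 1, and each is at most $\sqrt{mN'}\le2n$. So the number of them below $2^{-\Delta/2}$ is at most
$$\frac{2m\log(2n)}{\Delta}\le\frac{2\lambda N\log(2n)}{\Delta}\le\frac N{10}.$$
Let $V\subseteq\mathbb C^{S'}$ be the span of the corresponding right singular vectors and the kernel of $\Phi$. Then
$$\dim V\le N'-m+N/10\le\mu N'+2+N/10\le3N/4.$$

By (4), each entry of $\Phi\cdot(\alpha_i)_{i\in S'}$ has absolute value at most $(n+2)2^{-T-\Delta}$. Hence the distance from $(\alpha_i)_{i\in S'}$ to $V$ is at most
$$2^{\Delta/2}\sqrt{2n}\,(n+2)\,2^{-T-\Delta}\le\delta,\qquad\text{where }\delta=2^{-T-\Delta/3}.$$
Let $W$ be the projection of $V$ onto the coordinates in $S$. Then $\dim W\le3N/4$, and $(\alpha_i)_{i\in S}$ is within $\delta$ of $W$. The subspace $W$ is determined by $S$, $S'$ and the points $\theta_l$.

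**Step 3: discretizing the coefficients.** Extract powers of two from $r$ and from $1/\|a(rx)\|$. This lets us write
$$\alpha_i=\tau\,\xi_i\,y_i\,r_0^{\,i},\qquad\text{with }\tau,r_0\in[1,2)\text{ and }y_i\in\mathbb F.$$
For $i\in S$, we have $2^{-T-n-2}\le|y_i|\le1$. By (5), this leaves at most $12n\,2^P$ possible values for $y_i$.

Round $r_0$ down to a multiple $r_1$ of $2^{-T-\Delta}$, and put $v_i=y_ir_1^{\,i}$. Then
$$\xi_iv_i=\frac{\alpha_i}{\tau}\Big(\frac{r_1}{r_0}\Big)^i,\qquad\frac12\le1-n2^{-T-\Delta}\le\Big(\frac{r_1}{r_0}\Big)^i\le1.$$
It follows that $|v_i|\ge2^{-T-3}$ for $i\in S$. Moreover, $(\xi_iv_i)_{i\in S}$ is within $\sqrt N\,n2^{-T-\Delta}\le\delta$ of $(\alpha_i/\tau)_{i\in S}$. Since $W$ is a linear subspace and $\tau\ge1$, we conclude that
$$\operatorname{dist}((\xi_iv_i)_{i\in S},W)\le2\delta. \tag{6}$$

**Step 4: the union bound.** Every failure thus produces a tuple
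$$\big(j,\ S,\ S',\ (\theta_l),\ (y_i)_{i\in S},\ r_1\big)$$
that satisfies (5), $\dim W\le3N/4$ and $|v_i|\ge2^{-T-3}$, and for which (6) holds. The tuple determines $W$, $v$ and $\delta$. It ranges over a list that does not depend on the $\xi_i$.

For a given $N$, there are at most $8n$ choices of $j$, and $n^{O(\lambda N)}$ choices of $S$, $S'$ and the points. There are at most $(12n2^P)^N$ choices of the $y_i$, and at most $2^{T+\Delta}\le2^{8N}$ choices of $r_1$. So the number of tuples is at most
$$2^{C_0N(P+\lambda\log n)},$$
where $C_0$ is an absolute constant that does not depend on $C$.

For a fixed tuple, apply Lemma 4 with $\varepsilon=2\delta$ and $\sigma=2^{-T-3}$. We have $2N\varepsilon/\sigma=32N2^{-\Delta/3}\le2^{-\Delta/4}$. So (6) has probability at most $2^{-\Delta N/16}$.

With $C\ge32C_0$, the total probability of failure is at most $\sum_{N\ge1}2^{-\Delta N/32}\le1/n$. $\square$

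*Proof of Theorem 3.* For (i), apply Proposition 3 with $\lambda=6/5$. Then $\mu=1/2$ and $J\Delta=O(P\log\nu)$. The sets obtained for $a$ and for $b$ both have measure greater than $1/2$, so they intersect. At a common point,
$$(2n+1)\,\|(ab)(rx)\|\ge|(ab)(r\,e(\theta))|>2^{-2J\Delta}\|a(rx)\|\,\|b(rx)\|.$$
This bounds the cancellation. Multiplying by $r^{-k}$ and taking the infimum over $r$ gives the statement about envelopes.

For (ii), take $\lambda=\sqrt{\log\nu}$. Since $P\ge\log^2n$, we have $\Delta=O(P)$, so $J\Delta=O(P\log\nu/\log\log\nu)$.

On the unit circle, $|b|\le(n+1)2^P\le2^{3P}$. Let $Z$ be the set of $\theta\in[0,1)$ with $|b(e(\theta))|\le2^{-5\lambda P}$, and let $|Z|$ be its measure. Then
$$0\le\log M(b)\le3P-5\lambda P\,|Z|,$$
so $|Z|\le\mu$. By Proposition 3, some $\theta\notin Z$ satisfies $|a(e(\theta))|>2^{-J\Delta}\|a\|$. Evaluating $ab$ there gives
$$\Gamma(a,b)\le J\Delta+5\lambda P+P+\log(2n+1)=O(P\log\nu/\log\log\nu).\qquad\square$$

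## 9 Discussion

### 9.1 What the lower bound rules out

Bui changed the definition of relative Newton error in order to state a correct theorem. Theorem 2 shows that, for that algorithm, the change is necessary even when the inputs are exact and the working precision is multiplied by an arbitrary constant. Theorem 1 also shows that the inequality used in [vdH08] cannot be repaired by replacing $2n$ with $2^{O(P)}n^{O(1)}$.

Does this mean that no algorithm achieves small output Newton error in time $O(np\log(np))$? We have not proved that. Such an algorithm would have to be sensitive to coefficients $\Omega(P\log\nu/\log\log\nu)$ bits below the Newton polygon, and it might manage this without working at that precision throughout.

Our statements are asymptotic. We have not optimized the constants, and the degrees in Theorem 1 are far beyond practical sizes.

### 9.2 How large can the cancellation be?

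In the random format, for $\nu$ large, the largest cancellation with an integer second factor is $\Omega(P\log\nu/\log\log\nu)$. Theorem 3(ii) shows that this is the true order when $P\ge\log^2n$. More generally, by Theorem 3, an argument that uses only the inequality $|\operatorname{fl}(y)-y|\le2^{-P}|y|$ cannot improve Theorem 1 by more than a factor $O(\log\log\nu)$, even if both factors are floating-point.

Theorem 3 says nothing about the particular format $F_i=\mathbb F$. There, exact coincidences between coefficients could conceivably produce much more cancellation. We expect that they do not, but this remains open. If the bound of Theorem 3(i) held for $\mathbb F$, then Bui's algorithm with $Q=O(P\log\nu)$ would have output Newton error at most $2^{-P}$. By Theorem 2, that precision would be optimal for the algorithm up to a factor $O(\log\log\nu)$.

## References

[AV26] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

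[Bar64] N. K. Bary. *A Treatise on Trigonometric Series.* Pergamon Press, 1964.

[BE97] P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46 (1997), 1323–1346.

[BP32] A. Bloch and G. Pólya. On the roots of certain algebraic equations. *Proc. London Math. Soc.* 33 (1932), 102–114.

[Bui26] H. D. Bui. Faster stable numerical polynomial multiplication. arXiv:2610.00387, 2026.

[DS17] E. Dobrowolski and C. Smyth. Mahler measures of polynomials that are sums of a bounded number of monomials. *Int. J. Number Theory* 13 (2017), 1603–1610.

[Gün03] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56 (2003), 1608–1630.

[Mah60] K. Mahler. An application of Jensen's formula to polynomials. *Mathematika* 7 (1960), 98–100.

[vdH08] J. van der Hoeven. Making fast multiplication of polynomials numerically stable. Technical Report 2008-02, Université Paris-Sud, 2008.
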